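\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P}/\mathrm{poly}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\ahard}{\alpha_{\mathrm{hard}}}
\newcommand{\abest}{\alpha_{\mathrm{best}}}
\newcommand{\dq}{\textsf{DualQuery}}
\newcommand{\Find}{\textsf{Find}}

\title{When the Solver Is Necessary:\\ NP-Hardness of Private Synthetic Data for Marginals}
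\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms such as \dq{} generate differentially private synthetic data by calling a solver for an NP-hard problem. The only evidence that this task is itself hard has been cryptographic. We prove that it is hard under a worst-case assumption, already for two-way marginals of binary data. For $k$-way marginals on $d$ attributes and any polynomial number $n$ of records, improving on error $\min\{1,\sqrt{d/n},\,d^{(k+1)/2}/n\}$ by a polynomial factor is impossible in polynomial time unless $\NP\subseteq\Ppoly$. The best known inefficient mechanisms do improve on this error, so polynomial-size circuits can match them if and only if $\NP\subseteq\Ppoly$. We then show that this threshold is the exact limit of relativizing arguments. Relative to an oracle, $\NP$ requires exponential-size circuits, and yet a polynomial-time private algorithm attains the threshold on every database.
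\end{abstract}

\section{Introduction}

A data holder who cannot publish sensitive records may publish artificial ones in their place. The usual requirements are that the release be differentially private, and that it preserve the \emph{$k$-way marginals}: for each set of $k$ binary attributes, the fraction of records having all of them. Without limits on running time, this is possible with error roughly
\[
  \abest=\min\Bigl\{\frac{d^{1/4}}{\sqrt n},\ \frac{d^{k/2}}{n}\Bigr\}
\]
on $n$ records with $d$ attributes, using private multiplicative weights~\cite{HR10,HLM12} or Gaussian noise. Every known way of producing synthetic data this accurate takes exponential time in the worst case.

Gaboardi, Gallego Arias, Hsu, Roth and Wu~\cite{GGHRW14} proposed a practical response. Their algorithm \dq{} confines the expensive work to an NP-hard integer program and passes it to a standard solver. Thus a solver is sufficient for private synthetic data. Is it also necessary?

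One might expect a routine NP-hardness proof, since fitting a database to prescribed marginals is NP-hard. But a synthetic data generator is \emph{given} a database that fits perfectly. Its only difficulty is that it may not output that database. A reduction from SAT therefore seems to need a satisfying assignment before it can even call the generator. The known lower bounds~\cite{DNRRV09,UV20} avoid this circle by using digital signatures, and so assume that one-way functions exist. A recent survey lists this reliance on cryptography among the open issues of the area~\cite[Section~3.10]{P25}.

We show that cryptography is not needed. Fix $k\ge2$ and define
\[
  \ahard=\min\Bigl\{1,\ \sqrt{\frac dn},\ \frac{d^{(k+1)/2}}{n}\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Fix $k\ge2$, $\nu>1/2$ and $\tau>0$, and let $n=\lceil d^\nu\rceil$. Consider $(1,1/n^2)$-differentially private synthetic data generators for $k$-way marginals, implemented by circuits of polynomial size.
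\begin{enumerate}
\item If such generators achieve error $d^{-\tau}\ahard$, then $\NP\subseteq\Ppoly$. When $\nu<1$, the same follows from error $\alpha_k$, a positive constant depending only on $k$.
\item If $\NP\subseteq\Ppoly$, then such generators achieve error $\tO(\abest)$.
\end{enumerate}
\end{theorem}

For every $\nu>1/2$, the error $\abest$ is polynomially smaller than $\ahard$. So at each such database size there is a polynomially wide range of errors in which efficient private synthetic data is \emph{equivalent} to $\NP\subseteq\Ppoly$. In particular, the assumption cannot be weakened. The range contains the accuracy guarantee of \dq{} whenever $1/2<\nu<2$.

The cryptographic lower bound of Ullman and Vadhan~\cite{UV20} covers more parameters than ours: it excludes a constant error for every polynomial $n$. Our second result identifies an obstacle to obtaining this from the worst-case hardness of $\NP$. To state it, we let the queries depend on an oracle in a minimal way. A \emph{$\tau$-extension} of the $k$-way marginals adds one further query, computed by a fixed polynomial-time algorithm that makes at most $d^\tau$ oracle calls.

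\begin{theorem}\label{thm:sharp}
Fix $k,\nu$ and the privacy parameters as above, and a rational $\tau\in(0,1/2)$.
\begin{enumerate}
\item There is a $\tau$-extension such that, for every oracle $\cO$, polynomial-size $\cO$-oracle generators with error $d^{-2\tau}\ahard$ imply $\NP^\cO\subseteq\mathsf P^\cO/\mathrm{poly}$.
\item There is an oracle $\cO$ such that $\NP^\cO$ requires $\cO$-oracle circuits of exponential size, and every $\tau$-extension has a polynomial-time $\cO$-oracle generator with error $\tO(d^\tau\ahard)$.
\end{enumerate}
\end{theorem}

Since $\tau$ is arbitrary, the exponent of $\ahard$ is exactly where hardness stops holding relative to all oracles. The algorithm in the second part handles arbitrary workloads (Theorem~\ref{thm:oracle}).

The lower bound comes from giving the generator many formulas at once, with one person holding a satisfying assignment for each. Accuracy forces the output to satisfy some formula. Privacy then forces it, fairly often, to satisfy a formula whose assignment was withheld. The main construction fits about $d/\alpha^2$ formulas into marginals known only to error $\alpha$, although a record has just $d$ bits. The upper bound reverses this count. A test that tolerates error $\alpha$ can be described in about $d/\alpha^2$ bits, and in our oracle world it can insist on only that many hard witnesses. In a larger database, the witnesses that matter are shared by many people and can be released privately.

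\subsection*{Related work}

Barak et al.~\cite{BCDKMT07} generated private synthetic data for marginals in time exponential in $d$. Dwork et al.~\cite{DNRRV09} proved hardness for queries that verify signatures. Ullman and Vadhan~\cite{UV20} extended this to two-way marginals by encoding records as PCPs, an idea that we use too. Hardness for private coresets~\cite{GGKKKM26a}, and for query release without synthetic data~\cite{Ull13,KMUW18}, also rests on one-way functions.

On the algorithmic side, \dq{} began a line of work on generators that call optimization oracles~\cite{NRW19,VTBSW20}. Ghazi et al.~\cite{GGKKKM26b} remove the need for an oracle on workloads of bounded treewidth. Up to logarithmic factors, $\ahard$ is also the worst-case rate for $d^k$ queries under \emph{pure} differential privacy~\cite{HT10,Fit26}. Informally, then, it is NP-hard for a generator to profit from allowing $\delta>0$.

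Several of our tools have antecedents. Building advice from a procedure that solves one instance out of many goes back to Ko~\cite{Ko83} and to Kraj\'{\i}\v{c}ek, Pudl\'ak and Takeuti~\cite{KPT91}. Packing many instances into few variables is in the spirit of Dell and van Melkebeek~\cite{DvM14}. The factor $1/\alpha^2$ arises as it does in reconstruction attacks on marginals and their compositions~\cite{KRSU10,BUV14}. Oracles that reveal more of a random object to longer queries were used by Impagliazzo~\cite{Imp11} and by Hirahara and Nanashima~\cite{HN21} to separate worst-case from average-case complexity. Here we use such an oracle to solve a worst-case problem.

\section{Differential privacy background}

A database $D$ is a list of $n$ records in $\bits^d$. Two databases are \emph{neighbors} if they differ in one position. For a function $q$ on records, $q(D)$ is its average over $D$. A $k$-way marginal is a product of $k$ distinct attributes. The notation $\tO$ hides logarithmic factors in the parameters.

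\begin{definition}[\cite{DMNS06}]
A randomized algorithm $\cM$ is $(\eps,\delta)$-\emph{private} if $\Pr[\cM(D)\in Z]\le e^\eps\Pr[\cM(D')\in Z]+\delta$ for all neighbors $D,D'$ and all events $Z$. It is a \emph{generator with error $\alpha$} for a set of queries if it outputs a nonempty list $\hD$ of records and, for every $D$, with probability at least $2/3$ every query has $|q(D)-q(\hD)|\le\alpha$.
\end{definition}

Privacy parameters add under composition and are unaffected by post-processing. As usual, the error from sampling noise with finitely many random bits is absorbed into $\delta$. We need two known mechanisms.

\begin{lemma}\label{lem:answers}
Let $\eps$ be constant and $\delta=n^{-O(1)}$. Given $Q$ polynomial-time Boolean queries on $\bits^d$, an $(\eps,\delta)$-private polynomial-time algorithm with a SAT oracle answers all of them, with probability at least $0.9$, to error $\tO(\min\{d^{1/4}/\sqrt n,\ \sqrt Q/n\})$.
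\end{lemma}

The second bound is the Gaussian mechanism. The first is private multiplicative weights~\cite{HR10}. That algorithm needs only samples from its current distribution~\cite[Theorem~11]{GGKKKM26b}, and a distribution with polynomial-time computable weights can be sampled almost exactly with a SAT oracle~\cite{JVV86}.

\begin{lemma}[Thresholded histogram, cf.~\cite{KKMN09}]\label{lem:popular}
Let $\eps\le1$ and $\delta\le1/2$, and suppose each person holds a set of at most $g$ items. An efficient $(\eps,\delta)$-private algorithm outputs a subset of the items held that includes every item held by at least $R=O((g/\eps)\log(g/\delta))$ people.
\end{lemma}
\begin{proof}
Let $R_0=\lceil(2g/\eps)\ln(2g/\delta)\rceil$. Add independent noise $j\in\{-R_0,\dots,R_0\}$ to each count, with probability proportional to $e^{-\eps|j|/2g}$, and output the items whose noisy count exceeds $R_0$. Items of count $0$ are never output, and those of count above $2R_0$ always are. Each decision is $(\eps/2g,\delta/2g)$-private, and changing one person affects at most $2g$ decisions.
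\end{proof}

We will use accuracy through polynomials. The \emph{weight} $\|P\|_1$ of a polynomial in $0/1$ variables is the sum of the absolute values of the coefficients of its multilinear form.

\begin{lemma}\label{lem:poly}
Suppose the last $k$ attributes equal $1$ throughout $D$, and $\hD$ has error at most $\alpha$ on all $k$-way marginals. Then $|P(D)-P(\hD)|\le2\alpha\|P\|_1$ for every polynomial $P$ of degree at most $k$ in the other attributes.
\end{lemma}
\begin{proof}
The last $k$ attributes are all $1$ in all but an $\alpha$ fraction of $\hD$. Multiply a monomial by enough of them to make its degree $k$. This leaves its average on $D$ unchanged, and changes its average on $\hD$ by at most $\alpha$.
\end{proof}

\section{The missing witness game}\label{sec:game}

We first isolate the role of privacy. Marginals do not appear in this section.

\subsection*{Game definition}

Fix a relation between instances and witnesses in $\bits^\ell$. The main example is a 3CNF formula of bit length $\ell$ and a satisfying assignment. A player receives $N$ public instances and a private witness for each, and wins by producing a witness for any one of them.

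\begin{definition}
An \emph{$N$-witness strategy} is a randomized circuit with inputs $\varphi_1,\dots,\varphi_N\in\bits^\ell$ and $w_1,\dots,w_N\in\bits^\ell\cup\{\bot\}$. Whenever each $w_u$ is a witness for $\varphi_u$, it must output a witness for some $\varphi_u$ with probability at least $3/5$. It is $(\eps,\delta)$-\emph{private} if it is so as a function of $(w_1,\dots,w_N)$, for every fixed list of instances.
\end{definition}

\subsection*{From strategies to solvers}

Without privacy the player just returns $w_1$. With privacy, the player must be able to do without one of the witnesses.

\begin{lemma}\label{lem:game}
Suppose the relation is checked by a circuit of size $S$ and has an $(\eps,1/2N)$-private $N$-witness strategy of size $S$. Then a deterministic circuit of size $O(e^\eps N\ell S)$ finds a witness for every instance that has one. The same holds for circuits with access to any oracle.
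\end{lemma}
\begin{proof}
Choose a witness $w(\varphi)$ for each instance that has one, and let $U$ be any nonempty set of such instances. Draw $\varphi_1,\dots,\varphi_N$ independently and uniformly from $U$, and set $w_u=w(\varphi_u)$. Let $p_u$ be the probability that the output is a witness for $\varphi_u$. Let $p'_u$ be the same probability when $w_u$ is replaced by $\bot$. Applying privacy for each fixed list and averaging gives
\[
  \frac35\le\sum_u p_u\le e^\eps\sum_u p'_u+\frac12 .
\]
Hence $p'_u\ge p:=e^{-\eps}/(10N)$ for some $u$.

In the experiment defining $p'_u$, the instance $\varphi_u$ is independent of all other inputs and of the coins. We can therefore fix these so that the resulting circuit, whose only input is $\varphi_u$, solves at least a $p$ fraction of $U$.

Start with $U$ equal to the set of all instances that have witnesses. Construct such a circuit, remove the instances it solves, and repeat. After $\lceil(\ell+1)/p\rceil$ rounds, at most $2^\ell e^{-(\ell+1)}<1$ instances remain. The final circuit runs all of these circuits and checks their outputs.
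\end{proof}

The witnesses $w(\varphi)$ are hardwired, and nobody has to find them efficiently. This is what replaces the signing key of the cryptographic proofs.

\section{Witnesses from synthetic data}\label{sec:reduction}

We now turn a generator for marginals into a private strategy. The result is the following quantitative theorem.

\begin{theorem}\label{thm:quant}
For every $k\ge2$ there are $\alpha_k,c>0$ such that the following holds for all large $d$. Let $\bar d=d/\log^cd$ and $1\le\ell\le\bar d$. Suppose an $(\eps,1/2n)$-private generator $\cM$ of size $S$ has error
\[
  \alpha\le\alpha_k\min\Bigl\{1,\ \sqrt{\frac{\bar d}{\ell n}},\ \frac{\bar d^{\,(k+1)/2}}{\ell n}\Bigr\}
\]
on $k$-way marginals. Then a circuit of size $e^\eps Sd^c$ finds a satisfying assignment for every satisfiable 3CNF formula of bit length $\ell$.
\end{theorem}

We divide the formulas into $L$ lists, each about as long as a record. A record contains the address of one list, a copy of that list, and a proof that one of its formulas is satisfied. The difficulty is to stop the generator from substituting a list of easy formulas. We compare the copy with the true list using a polynomial of weight only $O(\sqrt L)$. This polynomial must also stay bounded on malformed records, since otherwise a few of them could outweigh all the rest. Splitting each list into two random shares provides both properties.

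We use two published tools. Throughout this section, constants may depend on $k$.

\begin{lemma}[Spielman~\cite{Spi96}]\label{lem:code}
There are $\kappa,\zeta\in(0,1/2)$ such that for all large $m$ there is a systematic code $E\colon\bits^{\lfloor\kappa m\rfloor}\to\{\pm1\}^m$ with encoding circuits of size $O(m)$ and a polynomial-time decoder that corrects $\zeta m$ errors.
\end{lemma}

\begin{lemma}[Short PCPs of proximity~\cite{BS08,Din07,Mie09}]\label{lem:pcp}
For every $\eta>0$ there is $\rho>0$ with the following property. For every circuit $C$ of size $s$ there is a list of $\tO(s)$ tests, each reading $O(1)$ bits of an input $b$ to $C$ and a proof $\pi$ of length $\tO(s)$, such that:
\begin{itemize}
\item if $C$ accepts $b$, a proof passing all tests can be computed from $C$ and $b$ in polynomial time;
\item if $(b,\pi)$ fails less than a $\rho$ fraction of the tests, then $b$ differs from some accepted input in at most an $\eta$ fraction of positions.
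\end{itemize}
\end{lemma}

\subsection*{The records}

Let $m$ be the least power of two with $\kappa m\ge2\bar d+1$, and set
\[
  B=\bigl\lfloor\lfloor\kappa m\rfloor/\ell\bigr\rfloor\ge\bar d/\ell,\qquad
  L=\min\{\lceil n/B\rceil,\ m^{k-1}\},\qquad N=\min\{n,LB\}.
\]
On $\mathbb R^m$ we use the inner product $\langle u,v\rangle=\frac1m\sum_iu_iv_i$ and its norm $\|\cdot\|$. The rows $h_1,\dots,h_m$ of the Sylvester--Hadamard matrix form an orthonormal basis. We write $\odot$ for the coordinatewise product. Put $K=2\sqrt{2k\ln(4k+1)+2}$, and choose a constant $\eta>0$ with
\begin{equation}\label{eq:eta}
  2(k+2)\eta\le\zeta
  \qquad\text{and}\qquad
  kK\sqrt{8(k+2)\eta}\le\zeta/2 .
\end{equation}

The \emph{body} $b$ of a record consists of $k+2$ blocks, each of $m$ pairs of bits. Subtracting the second bit of each pair from the first turns the blocks into vectors
\[
  z_1,\dots,z_{k-1},\ y_0,\ y_1,\ e\ \in\{-1,0,1\}^m .
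\]
Let $C$ be a circuit that accepts a body exactly when:
\begin{enumerate}
\item all these vectors lie in $\{\pm1\}^m$, and each $z_j$ is one of $h_1,\dots,h_m$;
\item $y_0\odot y_1$ and $e$ are codewords;
\item the first $\ell$ message bits of $e$ satisfy one of the $B$ formulas given by the first $B\ell$ message bits of $y_0\odot y_1$.
\end{enumerate}
A 3CNF formula of length $\ell$ can be evaluated by a circuit of size $\tO(\ell)$, by sorting its literals by variable. So $C$ has size $\tO(m)$. Apply Lemma~\ref{lem:pcp} to $C$ and $\eta$, obtaining $J$ tests.

A record contains a flag $f$, a body $b$, a proof $\pi$, and a \emph{selector} bit $s_{j,\omega}$ for each test $j$ and each accepting view $\omega$ of that test. These take $\tO(m)$ bits, which is at most $d-k$ when $c$ is large enough. In all records that we construct, the last $k$ attributes are $1$ and any unused attributes are $0$.

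The \emph{honest record} for an accepted body has $f=1$, a proof passing all tests, and $s_{j,\omega}=1$ exactly when $\omega$ is the view of test $j$. In the \emph{blank record}, the flag, body, proof and selectors are all zero. Algorithm~\ref{alg:strategy} gives the strategy. Short messages are padded with zeros before encoding.

\begin{algorithm}[h]
\caption{An $N$-witness strategy from a generator $\cM$}\label{alg:strategy}
\textbf{Input:} formulas $\varphi_1,\dots,\varphi_N$ and private entries $w_1,\dots,w_N$.
\begin{enumerate}
\item Fix a set $\cA\subseteq[m]^{k-1}$ of $L$ addresses. Place the formulas in order into lists $\Phi_a$, $a\in\cA$, of $B$ formulas each. Fill unused places with $\varphi_1$.
\item For each $a\in\cA$, draw $F_{0,a}\in\{\pm1\}^m$ uniformly and set $F_{1,a}=F_{0,a}\odot E(\Phi_a)$.
\item For $u\le N$, let $a$ be the address of the $u$th formula. If $w_u$ is a witness for $\varphi_u$, let record $u$ be the honest record with body $(h_{a_1},\dots,h_{a_{k-1}},F_{0,a},F_{1,a},E(w_u))$. Otherwise let it be blank. Add $n-N$ blank records to form $D$.
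\item Compute $\hD=\cM(D)$. \emph{Decode} each synthetic record by applying the decoder of $E$ to the first bits of the pairs in its block $e$, reading $0$ as $-1$, and keeping the first $\ell$ message bits.
\item Output the first decoded string that is a witness for some $\varphi_u$, if there is one.
\end{enumerate}
\end{algorithm}

\subsection*{Privacy}

Fix the formulas and the shares $F$. Then $w_u$ affects only record $u$, and the output is a function of $\hD$. So Algorithm~\ref{alg:strategy} is $(\eps,1/2n)$-private, and hence $(\eps,1/2N)$-private.

\subsection*{Accuracy}

The proof has two steps. We first construct the polynomial that compares a body with the list at its address. For $\beta\in\bits$, let
\[
  G_\beta(v_1,\dots,v_k)=\sum_{a\in\cA}\langle F_{\beta,a},v_k\rangle\prod_{j=1}^{k-1}\langle h_{a_j},v_j\rangle,
  \qquad
  G(b)=\frac12\sum_{\beta\in\bits}G_\beta(z_1,\dots,z_{k-1},y_\beta).
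\]
Thus $G$ has degree $k$ in the bits of $b$. Write $|b|$ for the number of ones in $b$.

\begin{lemma}\label{lem:lookup}
For any formulas, with probability at least $0.9$ over the shares, all of the following hold.
\begin{enumerate}
\item $\|G\|_1\le20\cdot2^k\sqrt L$.
\item $|G(b)|\le K\min\{1,|b|/m\}$ for every body $b$.
\item $|G(b)-G(b')|\le\zeta/2$ whenever $b$ and $b'$ differ in at most an $\eta$ fraction of positions.
\end{enumerate}
\end{lemma}
\begin{proof}
For each fixed $\beta$, the entries $F_{\beta,a,i}$ are independent uniform signs. Each of the $m^k$ coefficients of $G_\beta$ is $m^{-k}$ times a sum of $L$ independent signs, so its expected absolute value is at most $m^{-k}\sqrt L$. Writing each variable as a difference of two bits multiplies the weight by at most $2^k$. By Markov's inequality, the first claim fails with probability at most $0.05$.

Next consider the multilinear form
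\[
  T_\beta(\xi_1,\dots,\xi_k)=\sum_{a\in\cA}\sum_{i=1}^mF_{\beta,a,i}\,\xi_{k,i}\prod_{j<k}\xi_{j,a_j}
\]
on Euclidean unit vectors. For fixed arguments, Hoeffding's inequality gives $\Pr[|T_\beta|>u]\le2e^{-u^2/2}$. The unit sphere has a $\frac1{2k}$-net of size at most $(4k+1)^m$. Replacing the arguments by net points one at a time shows that the supremum of $|T_\beta|$ is at most twice its maximum on the net. Taking $u=K\sqrt m/2$ and a union bound, both forms are bounded by $K\sqrt m$ except with probability $4e^{-m}\le0.05$.

Substitute $\xi_j=(\langle h_i,v_j\rangle)_{i\in[m]}$ for $j<k$, and $\xi_k=v_k/\sqrt m$. The Euclidean norm of $\xi_j$ is $\|v_j\|$, and $G_\beta=T_\beta/\sqrt m$. Therefore
\begin{equation}\label{eq:norm}
  |G_\beta(v_1,\dots,v_k)|\le K\prod_{j=1}^k\|v_j\|\qquad\text{for all }v_1,\dots,v_k\in\mathbb R^m .
\end{equation}
Each block of $b$ has squared norm at most $\min\{1,|b|/m\}$. Since $k\ge2$, the second claim follows. For the third, corresponding blocks of $b$ and $b'$ differ in at most $2(k+2)\eta m$ coordinates, by at most $2$ in each. Their difference has norm at most $\sqrt{8(k+2)\eta}$. Change the $k$ arguments one at a time and use \eqref{eq:norm} and \eqref{eq:eta}.
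\end{proof}

In the second step we combine $G$ with the PCP, obtaining a polynomial that is positive only on useful records.

\begin{lemma}\label{lem:test}
Suppose the conclusions of Lemma~\ref{lem:lookup} hold. There is a polynomial $P\le K$ of degree at most $k$ and weight at most $W\sqrt L$, for a constant $W$, such that:
\begin{enumerate}
\item $P=0$ on the blank record, and $P=\zeta/2$ on each honest record built by Algorithm~\ref{alg:strategy};
\item every record with $P>0$ has $f=1$ and decodes to a satisfying assignment of some $\varphi_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta_{j,\omega}$ be the Hamming distance between $\omega$ and the bits of $(b,\pi)$ read by test $j$. It is an affine function of the record. Define
\[
  V=\frac1J\sum_{j=1}^J\Bigl[\Bigl(f-\sum_\omega s_{j,\omega}\Bigr)^2+\sum_\omega s_{j,\omega}\Delta_{j,\omega}\Bigr].
\]
This polynomial is quadratic, has constant weight, and vanishes on blank and honest records. Each bracket is a nonnegative integer. If $f=1$, a bracket is zero only when exactly one accepting view is selected and it equals the actual view. So when $f=1$, the value $V$ is at least the fraction of failed tests. Now put
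\[
  P=G(b)-\Bigl(1-\frac\zeta2\Bigr)f-K(1-f)\frac{|b|}m-\frac K\rho V .
\]
The bounds on its degree, weight and maximum are immediate. By orthonormality, $G=1$ on the honest records of the algorithm. This gives the first claim.

Suppose $P>0$. Then $f=1$, since $G(b)\le K|b|/m$. Also $V<\rho$, since $G(b)\le K$. By Lemma~\ref{lem:pcp}, $b$ is within distance $\eta$ of an accepted body $b^*$. As $G(b)>1-\zeta/2$, we have $G(b^*)>1-\zeta$.

The address blocks of $b^*$ are $h_{a_1},\dots,h_{a_{k-1}}$ for some $a\in[m]^{k-1}$. We must have $a\in\cA$, as otherwise $G(b^*)=0$. Then $G(b^*)=1-\gamma_0-\gamma_1$, where $\gamma_\beta$ is the relative Hamming distance between $y_\beta^*$ and $F_{\beta,a}$. So the codewords $y_0^*\odot y_1^*$ and $E(\Phi_a)$ differ in fewer than $\zeta m$ places, and are therefore equal. Since $C$ accepts $b^*$, the block $e^*$ encodes a satisfying assignment of a formula in $\Phi_a$. Finally, $b$ and $b^*$ differ in at most $\zeta m$ bits by \eqref{eq:eta}, so the decoder recovers this assignment from $b$.
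\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Suppose each $w_u$ is a witness. With probability at least $0.9\cdot\frac23=\frac35$, the conclusions of Lemma~\ref{lem:lookup} hold and $\hD$ has error at most $\alpha$. In that case Lemmas~\ref{lem:poly} and~\ref{lem:test} give
\begin{equation}\label{eq:positive}
  P(\hD)\ge\frac{\zeta N}{2n}-2\alpha W\sqrt L .
\end{equation}
Considering the cases $n\le B$, $B<n\le Bm^{k-1}$ and $n>Bm^{k-1}$, we find
\[
  \frac{N}{n\sqrt L}\ge\min\Bigl\{1,\ \sqrt{\frac B{2n}},\ \frac{Bm^{(k-1)/2}}n\Bigr\}.
\]
Since $B\ge\bar d/\ell$ and $m\ge\bar d$, the right side of \eqref{eq:positive} is positive if $\alpha_k=\zeta/(8W)$. Then some synthetic record has $P>0$ and decodes to a witness. Thus Algorithm~\ref{alg:strategy} is a private $N$-witness strategy. As $N\le d^k$, it has size $Sd^{O(1)}$. Lemma~\ref{lem:game} completes the proof.
\end{proof}

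\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, we may assume $\tau<1$ and apply Theorem~\ref{thm:quant} with $\ell=\lfloor d^{\tau/2}\rfloor$. For error $\alpha_k$ and $\nu<1$, take $\ell=\lfloor d^{(1-\nu)/2}\rfloor$. In both cases $d$ is polynomial in $\ell$, so 3SAT has polynomial-size circuits.

For the second part, implement Lemma~\ref{lem:answers} with circuits for SAT. Use them again to find a database of $n$ records whose marginals are within the stated error of the private answers. With probability at least $0.9$ one exists, namely $D$. This step is post-processing and at most doubles the error.
\end{proof}

\begin{remark}
The reduction also applies to much slower generators. For any fixed $\tau\in(0,1/2)$, generators of size $2^{d^{1/2-\tau}}$ with error $\tO(\abest)$ would give 3SAT circuits of size $2^{\ell^{1-\Omega(1)}}$, by taking $\ell=\lfloor d^{(1-\tau)/2}\rfloor$. This would refute the non-uniform exponential time hypothesis.
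\end{remark}

\section{Case study: 3-way marginals}

For 3-way marginals, \dq{} repeatedly solves a \emph{best-response problem}: given a list of 3-way conjunctions and negated conjunctions, find a record satisfying as many as possible. Its other steps take polynomial time, and under $(1,1/n^2)$-privacy its error is $\tO(d^{1/6}/n^{1/3})$~\cite[Section~4]{GGHRW14}. We obtain a converse.

\begin{corollary}
Fix $1/2<\nu<2$ and let $n=\lceil d^\nu\rceil$. The following are equivalent.
\begin{enumerate}
\item $\NP\subseteq\Ppoly$.
\item The best-response problem has polynomial-size circuits.
\item There are polynomial-size $(1,1/n^2)$-private generators for 3-way marginals with error $\tO(d^{1/6}/n^{1/3})$.
\end{enumerate}
\end{corollary}
\begin{proof}
The best-response problem is an NP optimization problem, so (1) implies (2). Running \dq{} shows that (2) implies (3). In this range $\ahard=\min\{1,d^{(1-\nu)/2}\}$, and $1/6-\nu/3<\min\{0,(1-\nu)/2\}$. So (3) implies (1) by Theorem~\ref{thm:main}.
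\end{proof}

Any efficient replacement for \dq{} with the same guarantee could therefore be used, with polynomial advice, to solve the very integer programs it was meant to avoid.

\section{Attaining the threshold relative to an oracle}

We now prove Theorem~\ref{thm:sharp}. Its first part needs only a small change to the reduction.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 1]
Let $\ell=\lfloor d^\tau\rfloor$. Parse the first half of an assignment as a list of oracle questions with claimed answers, and call the assignment \emph{truthful} if all the claims are correct. By the Cook--Levin construction, every problem in $\NP^\cO$ reduces to finding a truthful satisfying assignment of a 3CNF formula. Take these as the witnesses in Algorithm~\ref{alg:strategy}.

Let the additional query $\psi$ equal $1$ when a record has $f=1$ and its decoded assignment is not truthful. It makes at most $\ell$ oracle calls and vanishes on $D$. Since $P\le K$, a record with $P-K\psi>0$ has $P>0$ and $\psi=0$, so it decodes to a witness. Replacing $P$ by $P-K\psi$ in \eqref{eq:positive} costs a further $K\alpha$. The rest of the proof is unchanged.
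\end{proof}

For the second part we prove a more general statement. A \emph{program} $\Pi$ is a string specifying a deterministic oracle algorithm, an input length $d$, and a time bound $t\ge d$ at which it is halted. Both numbers are written in binary. A \emph{workload} is a program that maps a record $x$ to a vector $q(x)\in\bits^Q$ of query values.

\begin{theorem}\label{thm:oracle}
There is an oracle $\cO$ with the following properties.
\begin{enumerate}
\item Some language in $\NP^\cO$ has no $\cO$-oracle circuit of size $2^{\ell/20}$ on inputs of length $\ell$, for any large $\ell$.
\item There is a $(1,1/n^2)$-private $\cO$-oracle generator that, given any workload of length $s$ making at most $g\ge1$ oracle calls per record, runs in time $\mathrm{poly}(n,s,t)$ and has error
\[
  \tO(g)\cdot\Bigl(\min\Bigl\{\sqrt{\frac dn},\ \frac{\sqrt{dQ}}n\Bigr\}+\frac sn\Bigr).
\]
\end{enumerate}
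\end{theorem}

A $\tau$-extension has $s=O(\log d)$, $g\le d^\tau$ and $Q\le d^k+1$, and error $1$ is trivial. So this theorem implies the second part of Theorem~\ref{thm:sharp}.

\subsection*{The oracle}

Let $t_i=2^{2^i}$ for $i\ge1$. Independently for each nonempty string $z$, choose three independent objects: a uniform bit $c_z$, a uniform string $w_z\in\bits^{|z|}$, and a level $\lambda(z)\ge1$ with
\[
  \Pr[\lambda(z)>i\mid\lambda(z)\ge i]=\frac1{8t_i}.
\]
If $c_z=1$, we call $(z,w_z)$ a \emph{needle}. The string $z$, and its needle if it has one, are \emph{open at level $i$} if $\lambda(z)\le i$, and \emph{hidden} otherwise. The \emph{level of a program} is the least $i$ with $t_i>t$. Note that then $t_i\le\max\{4,t^2\}$. The oracle answers two kinds of questions.
\begin{itemize}
\item A \emph{check} $(z,w)$ asks whether this pair is a needle.
\item A \emph{search} $(1^{t_i},\Pi,H,y)$ consists of a program $\Pi$ of level $i$, a list $H$ of pairs, and a string $y$. It asks whether the \emph{$H$-run} of $\Pi$ accepts some input with prefix $y$. In the $H$-run, a check returns yes exactly when the pair is in $H$ or is a needle open at level $i$. Searches are answered as usual.
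\end{itemize}
A program of level $i$ has no time to write $1^{t_i}$, so it makes searches only at lower levels. The definition is therefore not circular. By induction, searches at levels up to $i$ depend only on the needles open at level $i$ and on their levels. Searches on oracle-free programs solve SAT.

Write $T(x)$ for the set of needles that $\Pi$ checks in its true run on $x$. For a set $H$ of needles, call $x$ \emph{$H$-enabled} if every needle in $T(x)$ is in $H$ or is open at the level of $\Pi$. On such inputs the $H$-run and the true run agree.

We prove three properties of this random oracle. They hold together with positive probability, and we fix an oracle with all three.

\begin{lemma}\label{lem:hardoracle}
With probability $1$, the language $\{z:c_z=1\}$ satisfies part 1 of Theorem~\ref{thm:oracle}.
\end{lemma}
\begin{proof}
The language is in $\NP^\cO$. Let $S=2^{\ell/20}$, where size counts wires, and let $i$ be the largest level with $t_i\le S$. A string is hidden at level $i$ with probability $\prod_{j\le i}(8t_j)^{-1}\ge t_i^{-5}\ge2^{-\ell/4}$. By a Chernoff bound, at least $2^{3\ell/4-1}$ strings of length $\ell$ are hidden, except with probability $\exp(-2^{3\ell/4}/8)$. Condition on all levels, and on $(c_z,w_z)$ for all strings other than these. This fixes every search available to a circuit of size $S$.

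Fix such a circuit, and expose the remaining pairs $(c_z,w_z)$ in rounds. In each round, pick an unexposed $z$ and simulate the circuit on it. Answer checks $(z,\cdot)$ with no, and answer other checks truthfully, exposing the strings involved. Then expose $z$. With probability at least $\frac12-S2^{-\ell}\ge\frac13$, the simulated output differs from $c_z$ and $(z,w_z)$ was not checked, so the true run is wrong.

A round exposes at most $S+1$ strings, so there are at least $2^{0.7\ell-2}$ rounds. The circuit is correct in all of them with probability at most $(2/3)^{2^{0.7\ell-2}}$. There are only $2^{O(S\log S)}$ circuits. A union bound and the Borel--Cantelli lemma finish the proof.
\end{proof}

The next lemma says that a set with a short description cannot depend on many hidden needles. A \emph{linear test} consists of a workload, a rational vector $p$ given by its nonzero entries, and a rational $v$. It defines the set $Y=\{x:p\cdot q(x)>v\}$.

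\begin{lemma}\label{lem:hitting}
With probability at least $2/3$, the following holds for every linear test and every set $H$ of needles. If the test has bit length $\sigma$ and $Y$ contains no $H$-enabled record, then some set of fewer than $\sigma$ needles outside $H$ meets $T(x)$ for every $x\in Y$.
\end{lemma}
\begin{proof}
Fix a test whose workload has level $i$. Condition on all needles and on $\min\{\lambda(z),i\}$ for every $z$. This determines $Y$ and every $T(x)$. Each needle is still hidden at level $i$ independently, with probability at most $1/(8t_i)$.

Build a tree whose nodes are sequences of needles, with the empty sequence as root. At a node, take the lexicographically first $x\in Y$ for which $T(x)$ avoids the sequence. If there is one, create a child by appending each needle of $T(x)$. A node has at most $t_i$ children, and the needles in a sequence are distinct. So the probability that some node at depth $\sigma$ consists entirely of hidden needles is at most $t_i^\sigma(8t_i)^{-\sigma}=8^{-\sigma}$. Summing over all tests gives at most $\sum_{\sigma\ge1}2^\sigma8^{-\sigma}=1/3$.

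Suppose no test has such a node, and let $Y$ contain no $H$-enabled record. Walk down from the root. Whenever the current node has an associated $x$, the set $T(x)$ contains a hidden needle outside $H$, and we move to that child. The walk stops before depth $\sigma$. At that point its sequence meets $T(x)$ for every $x\in Y$.
\end{proof}

Finally, we need to find an accepted input when an enabled one exists. A single search may not be enough, because the $H$-run can accept an input that the true run rejects. Let $\sigma$ be the length of the string $(\Pi,H,1^t)$. The procedure $\Find(\Pi,H)$ first adds to $H$ all needles with $2^{|z|}\le32\sigma^2$, by exhaustive checking. Call the other needles \emph{long}. It then repeats the following at most $\sigma$ times: use searches to find an input $x$ accepted by the $H$-run, stopping if there is none; return $x$ if the true run accepts it; otherwise add $T(x)$ to $H$. This takes time $\mathrm{poly}(\sigma)$.

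\begin{lemma}\label{lem:find}
With probability at least $6/7$, the following holds for every program $\Pi$ and every list $H$ of needles. If $\Pi$ accepts some $H$-enabled input, then $\Find(\Pi,H)$ returns an accepted input.
\end{lemma}
\begin{proof}
An enabled input stays enabled as needles are added to $H$, so every round finds some $x$. If the true run rejects $x$, the two runs first differ at a hidden needle outside the current $H$. This needle is long, and it is then added to $H$. So failure requires finding $\sigma$ distinct long hidden needles with the at most $\sigma^2$ checks made in the true runs.

Fix any string $(\Pi,H,1^t)$ of length $\sigma$, whether or not $H$ consists of needles. Condition on all levels, and on $(c_z,w_z)$ for all $z$ that are short or open at the level of $\Pi$. This fixes all the searches involved. Given the past, a check finds a new long hidden needle with probability at most $1/(32\sigma^2-\sigma^2)\le1/(16\sigma^2)$. The probability of finding $\sigma$ of them is at most $\binom{\sigma^2}{\sigma}(16\sigma^2)^{-\sigma}\le16^{-\sigma}$. Summing over all strings gives at most $1/7$.
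\end{proof}

\subsection*{The generator}

Algorithm~\ref{alg:oracle} releases the popular needles and then works with the records they enable. Its parameter $\alpha\ge1/n$ is the error bound in Theorem~\ref{thm:oracle}, with a sufficiently large polylogarithmic factor. We may assume $\alpha<1$.

\begin{algorithm}[h]
\caption{A generator relative to $\cO$}\label{alg:oracle}
\textbf{Input:} a public workload $\Pi$ and a database $D$.
\begin{enumerate}
\item Run $\Pi$ on each record and append the oracle answers, padded to $g$ bits. The queries are oracle-free functions of these $d+g$ bits. Use Lemma~\ref{lem:answers} to obtain answers $\tilde a$.
\item Apply Lemma~\ref{lem:popular} to the sets $T(x)$, $x\in D$, obtaining a list $H$ of needles.
\item Let $\Pi'$ accept a list of $r=\lceil\ln(4Q)/\alpha^2\rceil$ records if all its query answers are within $3\alpha$ of $\tilde a$. Output $\Find(\Pi',H)$, or a fixed database if this fails.
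\end{enumerate}
\end{algorithm}

We run each of the first two steps with privacy $(1/2,1/2n^2)$. The last step is post-processing, so the algorithm is $(1,1/n^2)$-private. Every needle outside $H$ lies in $T(x)$ for fewer than $R=O(g\log(gn))$ records of $D$.

For accuracy, we show that the enabled records can imitate $D$. The proof uses the query sampling argument of \dq{} at all scales at once.

\begin{lemma}\label{lem:hull}
Some distribution on $H$-enabled records has all its query answers within $\alpha$ of $q(D)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:hitting}, if a linear test of length $\sigma$ is passed by no enabled record, then it is passed by at most $R\sigma$ records of $D$. In particular some enabled record exists. Otherwise the test with $p=0$ and $v=-1$ would give $n=O(Rs)$, contrary to $\alpha<1$.

Fix $p\in\mathbb R^Q$ with $\sum_j|p_j|\le1$, and let $v$ be the maximum of $p\cdot q(x)$ over enabled records. By the minimax theorem, it is enough to show that $p\cdot q(D)\le v+\alpha$.

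Let $u\in[1/n,1]$. There is a rational vector $p'$ such that $|(p-p')\cdot q(x)|\le u/4$ for all $x\in\bits^d$, with bit length
\[
  O\bigl(\min\{d/u^2,\,Q\}\log(Qnd)\bigr).
\]
For the first bound, sample $O(d/u^2)$ signed coordinates according to $|p|$, and use Hoeffding's inequality with a union bound over $x$. For the second, round each coordinate of $p$ to a multiple of $1/(4Qn)$.

Choose a multiple $v'$ of $1/(4n)$ in $[v+u/4,\,v+u/2]$. The test $p'\cdot q(x)>v'$ is passed by no enabled record, and by every record with $p\cdot q(x)>v+u$. Hence, for some $\Gamma=O(R\log(Qnd))=\tO(g)$,
\[
  \Pr_{x\sim D}\bigl[p\cdot q(x)>v+u\bigr]\le\frac{\Gamma s}n+\min\Bigl\{1,\ \frac{\Gamma Q}n,\ \frac{\Gamma d}{nu^2}\Bigr\}.
\]
The excess $p\cdot q(x)-v$ is at most $1$. Integrating over $u$, and using $\int_0^\infty\min\{a,b/u^2\}\,du=2\sqrt{ab}$, we obtain
\[
  p\cdot q(D)-v\le\frac1n+\frac{\Gamma s}n+2\min\Bigl\{\sqrt{\frac{\Gamma d}n},\ \frac{\Gamma\sqrt{dQ}}n\Bigr\}\le\alpha .\qedhere
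\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Part 1 is Lemma~\ref{lem:hardoracle}. For part 2, with probability at least $0.9$ the answers $\tilde a$ have error $\tO(\min\{(d+g)^{1/4}/\sqrt n,\ \sqrt Q/n\})\le\alpha$. Assume this. By Hoeffding's inequality, $r$ samples from the distribution in Lemma~\ref{lem:hull} match all its answers to within $\alpha$ with positive probability. So $\Pi'$ accepts some list of enabled records.

The level of $\Pi'$ is at least that of $\Pi$, so this list is an $H$-enabled input of $\Pi'$. By Lemma~\ref{lem:find}, the algorithm outputs an accepted list, whose error is at most $4\alpha$. All steps take polynomial time with the oracle.
\end{proof}

\section{Discussion and conclusion}

We have shown that accurate private synthetic data for marginals is, for circuits, exactly as hard as $\NP$. This applies to the best known accuracy at every polynomial database size where that accuracy is polynomially small, and to the guarantee of \dq{} on high dimensional data. For these guarantees, the call to an NP-hard solver reflects the problem and not the design of the algorithm.

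Two limits should be kept in mind. First, our reduction uses advice. A polynomial-time generator would collapse the polynomial hierarchy, but we do not know that it would put $\NP$ in $\mathsf{BPP}$. Second, we have not derived hardness at constant error for all polynomial $n$ from $\NP\not\subseteq\Ppoly$. Such a result would imply the same hardness for general polynomial-time workloads, and by Theorem~\ref{thm:oracle} even that weaker implication fails relative to an oracle. This is a barrier to a class of proofs; it does not give an algorithm in the unrelativized world.

Finally, our reduction needs a synthetic record to decode. It says nothing about mechanisms that release only a table of answers. Whether such mechanisms can reach error $\tO(\abest)$ on all 3-way marginals in polynomial time is a natural question for further work.

\end{document}
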